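# Bits versus Tuples in Multi-Round Query Processing on Matching Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of rounds that $p$ servers need to evaluate a fixed connected conjunctive query without self-joins on a matching (skew-free) database. The multi-round lower bounds of Beame, Koutris and Suciu apply to *tuple-based* algorithms, in which both messages and routing are restricted. We allow arbitrary messages and routing, and show that whether this helps depends on the load.

At small load it saves no rounds. Suppose that each relation has $m$ tuples, over a domain of size at least $2m^2$, and that the input is partitioned among the servers. The best $r$-round plan of HyperCube joins sends about $m/p^{1/\tau_r}$ tuples to each server, for an explicit parameter $\tau_r$ of the query. We prove that every $r$-round algorithm with load $L$ and sufficiently small constant error satisfies $L^{r+1}=\tilde\Omega(m/p^{1/\tau_r})$. This determines the exact number of rounds for every such query and every space exponent, provided that the load lies between polylogarithmic and a small power of $m$. The lower bound extends to relations of unequal sizes, and holds even for deciding whether there is an answer.

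At large load the tuple-based lower bounds fail for general algorithms. When $p\log p=O(\log m)$, we evaluate the path query of length $k$ with linear load in $\log_3 k+O(1)$ rounds, whereas tuple-based algorithms need $\lceil\log_2 k\rceil$.

## 1 Introduction

A parallel join algorithm pays for the data that each server receives, called the *load*, and for each round of communication. The Massively Parallel Communication (MPC) model of Beame, Koutris and Suciu [4] measures these two costs and leaves everything else free. Servers may compress their data, combine it in codes, and route it by any rule.

For one round and skew-free data, [4] shows that this freedom is useless: the HyperCube algorithm [1], which only hashes tuples, is optimal. For several rounds, the lower bounds of [4] require the *tuple-based* model. After its first round, an algorithm in that model may send only answers to connected subqueries, and their destinations may depend only on limited information. The bounds assume relations of equal size and are nearly tight for tree-like queries and cycles. They leave open, for example, whether the cycle $C_5$ needs two or three rounds at linear load.

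This paper asks whether query plans remain optimal among *all* multi-round algorithms. The standard tools do not answer this question. Counting output tuples gives only the trivial bound, because a connected query on a matching database has no more answers than input tuples. The polynomial method [18] needs a function of high degree, while each answer involves only a constant number of tuples.

**Contributions.** Let every relation have $m$ tuples and $M$ bits. An algorithm has *space exponent* $\varepsilon$ if its load is $O(M/p^{1-\varepsilon})$, and *linear load* if $\varepsilon=0$. All our results concern connected queries without self-joins on matching databases.

First, we prove a multi-round lower bound with no restriction on messages or routing (Theorem 3.3). Suppose that an $r$-round algorithm with load $L$ and small constant error decides whether $q$ has an answer, over a domain of at least quadratic size. Then $q$ has an $r$-round HyperCube plan with load $\tilde O(L^{r+1})$ on the same number of servers. The relations may have any cardinalities.

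The load grows in this statement, but the numbers of rounds and servers do not. For equal cardinalities, we therefore obtain the exact round complexity of every query at every space exponent, for loads from polylogarithmic up to $m^{\alpha}$. The constant $\alpha>0$ depends explicitly on $q$ and $\varepsilon$. For instance, $C_5$ needs exactly three rounds at linear load when $\log m\le m/p\le m^{0.14}$. For loads from polylogarithmic up to $m^{o(1)}$, we also obtain the exact exponent of the number of servers.

The proof has to handle two things that connected join tuples do not capture. A server can learn from a message that is *not* sent. It can also combine tuples from distant parts of the query and route them by a joint hash. We control the first effect with a switching lemma. For the second, we describe a server by a supermodular entropy function, and use a fixed-point argument to round this function, without loss, to HyperCube shares over connected views.

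Second, we show that some condition on the load is necessary (Theorem 4.1). When $p\log p=O(\log m)$, an algorithm with linear load can triple the distance it covers in each round, whereas tuple-based algorithms can only double it. So the multi-round lower bound of [4] for paths is false in the general MPC model.

| Algorithms | Range | Path $L_k$ | Cycle $C_5$ | Where |
|---|---|---|---|---|
| tuple-based | large $p$ | $\lceil\log_2 k\rceil$ | 2 or 3 | [4] |
| arbitrary | $\log m\le m/p\le m^{\alpha}$ | $\lceil\log_2 k\rceil$ | 3 | Section 3 |
| arbitrary | $p\log p=O(\log m)$ | $\le 1+\lceil\log_3\lceil k/2\rceil\rceil$ | $\le 2$ | Section 4 |

*Table 1: Rounds at linear load on matching databases.*

We do not settle the loads between these two ranges. For larger space exponents, the range of the exact bound involves more servers than tuples. Our lower bound is for partitioned input, and does not cover the stronger input-server variant of [4].

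**Organization.** Section 2 fixes the model. Section 3 treats small loads and Section 4 large loads. Section 5 discusses related work and the origins of our techniques. Appendix A proves the switching lemma.

## 2 Model

### 2.1 Conjunctive Queries

We fix a query $q=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$ with $\ell\ge2$ distinct relation symbols and a connected hypergraph. Each $\bar x_j$ is a nonempty list of distinct variables. We identify a subquery with its set of atoms $F\subseteq[\ell]$, and write $F-j$ for $F\setminus\{j\}$. The *components* of $F$ are its maximal connected subqueries. As in [4], $L_k$ and $C_k$ are the path and the cycle with $k$ binary atoms, and $\tau^*$ is the fractional vertex cover number.

In a *matching database* over the domain $[n]$, no value occurs twice in a column of a relation. We write $m_j=|S_j|$, $m=\max_j m_j\ge2$ and $M=m\log n$. For a connected subquery $V$, the view $V(I)$ is again a matching, with at most $m_V=\min_{j\in V}m_j$ tuples.

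A *walk* of length $g$ is a sequence $x_0,j_1,x_1,\dots,j_g,x_g$ in which the variables $x_{i-1}$ and $x_i$ occur in the atom $j_i$. Repetitions are allowed. The *atom radius* $R(q)$ is the least $g$ for which there is a variable $z$ such that every atom lies on a walk of length at most $g$ from $z$. Thus $R(L_k)=R(C_k)=\lceil k/2\rceil$.

Logarithms are binary unless a base is shown. Hidden constants may depend on $q$ and on the number of rounds.

### 2.2 Massively Parallel Communication

There are $p$ servers with unlimited computing power and shared random bits. The relation $S_j$ occupies $m_j$ *slots*, one tuple per slot, in an order chosen by an adversary. The slots are assigned to servers independently of the data. Our lower bound allows any assignment, and our algorithms assume an even one.

In each of $r\ge1$ rounds, every server sends an arbitrary, possibly empty, bit string to every other server. The receiver knows who sent each string. The load is at most $L$ if no server starts with more than $L$ input bits or receives more than $L$ bits in a round.

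An algorithm *computes* $q$ if the union of the servers' outputs is $q(I)$. It *decides* $q$ if some server says "yes" exactly when $q(I)\ne\emptyset$. An algorithm that computes $q$, or any projection of $q$, also decides it. A run *fails* if it exceeds the load or its result is wrong. The *error* of an algorithm is its largest failure probability on an input.

### 2.3 Supermodular Functions and Fixed Points

Let $X$ be a finite set. A function $D:2^X\to\mathbb R$ is *supermodular* if
$$D(Y\cup Y')+D(Y\cap Y')\ge D(Y)+D(Y')\qquad\text{for all }Y,Y'\subseteq X.$$
For $e\in\mathbb R^X$, write $e(Y)=\sum_{x\in Y}e_x$. The *core* of $D$ is the polytope of vectors $e$ with $e(X)=D(X)$ and $e(Y)\ge D(Y)$ for all $Y$. We use two classical results.

**Greedy vectors** [7, 19]. If $D$ is supermodular and $D(\emptyset)=0$, then for every ordering of $X$ some core vector satisfies $e(Y)=D(Y)$ on all prefixes $Y$. If $D$ is also nondecreasing, every core vector is nonnegative.

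**Kakutani's theorem** [11]. A correspondence from a nonempty compact convex subset of a Euclidean space to itself has a fixed point, provided that its values are nonempty and convex and its graph is closed.

## 3 Multiple Communication Steps with Small Load

### 3.1 Query Plans

The plans below are those of [4, Section 5.1], with connected and possibly overlapping views, extended to unequal cardinalities. Fix a capacity of $\Lambda\ge1$ tuples. The *demand* of a connected subquery $V$ is
$$b(V)=\max\{0,\log(m_V/\Lambda)\}.$$
Note that $V\subseteq U$ implies $b(U)\le b(V)$.

**Definition 3.1.** Let $\mathcal V_0$ consist of the single atoms. For $t\ge1$ and $F\subseteq[\ell]$, let $c_t(F)$ be the minimum of $\sum_x e_x$ over nonnegative weights $e$ on the variables such that $F$ is a union of sets $V\in\mathcal V_{t-1}$ satisfying $e(\mathrm{vars}(V))\ge b(V)$. Let
$$\mathcal V_t=\mathcal V_0\cup\{V\text{ connected}: c_t(V)\le\log p\}.$$
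We say that $q$ has an *$(r,\Lambda,p)$-plan* if $c_r([\ell])\le\log p$.

We record four properties.

- **(P1)** $c_t(F\cup F')\le c_t(F)+c_t(F')$, by adding the weights.
- **(P2)** $c_t(F)$ is the sum of $c_t(V)$ over the components $V$ of $F$. Indeed, each view lies in one component, and components share no variable.
- **(P3)** $\mathcal V_{t-1}\subseteq\mathcal V_t$ and $c_{t+1}\le c_t$, by induction on $t$.
- **(P4)** For $C\ge1$, an $(r,\Lambda,Cp)$-plan gives an $(r,C\Lambda,p)$-plan. Remove a total weight of $\log C$ from each weight vector, or all of its weight if it has less. Each view retains weight at least $\max\{0,b(V)-\log C\}$, which is its new demand.

**Proposition 3.2 (Upper Bound).** *If $q$ has an $(r,\Lambda,p)$-plan, then it can be computed on matching databases in $r$ rounds with load $O((\Lambda+\log(pm))\log n)$ and error at most $1/m$.*

*Proof.* In round $t$, compute every view in $\mathcal V_t\setminus\mathcal V_{t-1}$ from the views that cover it, using HyperCube with shares $\lfloor2^{e_x}\rfloor$ on its variables. Each resulting tuple is produced at one server.

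From each input view, a server receives $O(\Lambda)$ tuples in expectation. That view is a matching, so its tuples are hashed independently. A Chernoff bound and a union bound give the stated load. The initial data fits too: every atom is an input to some join of the plan, so $m_j/p\le\Lambda$. ∎

For equal cardinalities, the existence of a plan is governed by one number. Let $\tau_0(V)=1$ for a single atom and $\tau_0(V)=\infty$ otherwise. Define
$$\tau_t(V)=\min_{V=V_1\cup\dots\cup V_h}\ \max\{\tau^*(V_1,\dots,V_h),\ \tau_{t-1}(V_1),\dots,\tau_{t-1}(V_h)\}.$$
Here the $V_i$ are connected, and $\tau^*(V_1,\dots,V_h)$ refers to the hypergraph with edges $\mathrm{vars}(V_i)$. When all $m_j=m$, all demands are equal, and induction on the rounds gives
$$q\text{ has an }(r,\Lambda,p)\text{-plan}\iff \Lambda\ge m/p^{1/\tau_r(q)}.\tag{1}$$
Let $r_\varepsilon(q)$ be the least $r$ with $\tau_r(q)\le1/(1-\varepsilon)$.

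### 3.2 The Lower Bound

**Theorem 3.3 (Lower Bound).** *For every $q$ and $r$ there is a constant $C$ with the following property. Fix cardinalities $m_1,\dots,m_\ell$ and a domain size $n\ge m^2+\ell m$. Suppose that an $r$-round MPC algorithm with $p$ servers and load $L$ decides $q$ on these matching databases with error at most $2^{-\ell-2}$. Then $q$ has an $(r,\Lambda^*,p)$-plan, where*
$$\Lambda^*=C\,L^{r+1}\log^{r+\ell+2}(pm).$$
*In particular, if all $m_j=m$, then $\Lambda^*\ge m/p^{1/\tau_r(q)}$.*

We first derive the exact bounds that follow from the theorem.

**Corollary 3.4.** *Let all relations have $m$ tuples, with $m$ sufficiently large and $m^2+\ell m\le n\le m^{O(1)}$. The following hold both for computing and for deciding $q$ on matching databases with error at most $2^{-\ell-2}$.*

*(a) Fix $\varepsilon\in[0,1)$. Put $r=r_\varepsilon(q)$ and $\gamma=1/((1-\varepsilon)\tau_{r-1}(q))<1$, and fix*
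$$0<\alpha<\frac{1-\gamma}{r-\gamma}.$$
*If $\log m\le m/p^{1-\varepsilon}\le m^\alpha$, then $r$ rounds are necessary and sufficient for load $O(M/p^{1-\varepsilon})$.*

*(b) Fix $r$. If $\log^3m\le L\le m^{o(1)}$, then the least number of servers of an $r$-round algorithm with load $L$ is $m^{\tau_r(q)\pm o(1)}$.*

*Proof.* Both upper bounds follow from (1) and Proposition 3.2.

For the lower bound in (a), assume $r\ge2$ and write $m/p^{1-\varepsilon}=m^a$. Applied to an algorithm with $r-1$ rounds, Theorem 3.3 gives $ra+o(1)\ge1-(1-a)\gamma$. This contradicts $a\le\alpha$.

In (b) we may assume $p\le m^{O(1)}$. Then $\Lambda^*=m^{o(1)}$, and the theorem gives $p\ge(m/\Lambda^*)^{\tau_r(q)}$. ∎

The rest of Section 3.2 proves Theorem 3.3. We hide one answer in a random database of partial answers, and track which of its tuples affect each server. We will show that, with positive probability, every set $F$ of atoms that jointly affects a server after $t$ rounds has small cost $c_t(F)$.

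#### 3.2.1 The Input Distribution

Let $X$ consist of the variables of $q$ and one new coordinate $y_j$ for each atom. Each variable ranges over $[m^2]$, and $y_j$ ranges over $[m_j]$. Put
$$X(F)=\mathrm{vars}(F)\cup\{y_j:j\in F\}.$$
A *label* for $F$ is an assignment to $X(F)$. Distinct components of a subquery have disjoint coordinates.

We use the constants
$$\nu=\frac{2^{-\ell}}{16|X|},\qquad \eta=\frac{2^{-\ell^2}}{4r}.$$
Let $d=O(\log(pm))$ be the least integer such that
$$2^{\ell+1}\,(\ell m+(r+1)p)\,2^{-d}\le\frac{\eta}{\ell\log m}.\tag{2}$$
Finally, set
$$\frac1\rho=16\cdot4^\ell d\cdot\big(8\cdot4^\ell(L+2)d\big)^{r+1},\qquad \Lambda=\frac{8(2d)^\ell}{\nu\rho},\qquad \beta=\log\frac p\eta.$$
From now on $b$, $c_t$ and $\mathcal V_t$ refer to capacity $\Lambda$ and $p/\eta$ servers. By (P4), it suffices to prove that $c_r([\ell])\le\beta$.

A *fragment* $(\mathbf a,F)$ consists of a set of atoms $F$ and a label $\mathbf a$ for a superset of $F$. For each $j\in F$, it *claims* slot $\mathbf a(y_j)$ of $S_j$ for the tuple $\mathbf a(\bar x_j)$. Any collection of fragments fills the slots as follows. A slot with exactly one claim holds the claimed tuple. Any other slot, say slot $i$ of $S_j$, holds a dummy tuple whose entries all equal $m^2+(j-1)m+i$.

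A *block of shape $V$* has a label $\mathbf a'$ for $V$ and a *status* $F\subseteq V$, and acts as the fragment $(\mathbf a',F)$. The *background* $B$ contains $N_V=\lfloor\nu m_V\rfloor$ blocks of each connected shape $V\ne[\ell]$. All their labels and statuses are independent and uniform.

Independently of $B$, choose a uniform label $\mathbf a$ for $[\ell]$. For $F\subseteq[\ell]$, let $I_F$ be the input formed by $B$ and the fragment $(\mathbf a,F)$.

**Lemma 3.5.** *The random bits of the algorithm can be fixed so that the following event has probability at least $5/8$: every $I_F$ is a matching database, the algorithm fails on none of them, and $q(I_F)\ne\emptyset$ exactly when $F=[\ell]$.*

*Proof.* There are at most $m/(16|X|)$ blocks. So, with probability at least $15/16$, no two labels among the blocks and $\mathbf a$ give the same value to a variable of $q$. At most $m_j/(16|X|)$ blocks have a shape containing $j$. So, with probability at least $15/16$, no block agrees with $\mathbf a$ on any $y_j$.

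Suppose that both events hold. Then each $I_F$ is a matching database with the required cardinalities, and it contains the tuples claimed by $(\mathbf a,F)$. Two tuples of different relations agree on a shared variable only if they come from the same fragment. Since $q$ is connected, an answer requires a fragment containing every atom, and no block is such a fragment.

For each $F$, the probability that $I_F$ is a valid input on which the algorithm fails is at most $2^{-\ell-2}$. A union bound over $F$, followed by averaging over the random bits, proves the lemma. ∎

Fix these random bits, and call the event of the lemma *good*.

#### 3.2.2 Bounding What a Server Reads

We extend the algorithm to all slot contents, including invalid ones. The *state* $\sigma_{s,0}$ of a server $s$ is the content of its slots. For $t\ge1$, the state $\sigma_{s,t}$ consists of $\sigma_{s,t-1}$ and the string received from each other server in round $t$. If more than $L$ of these strings are nonempty, we instead set $\sigma_{s,t}=\bot$. A server sends nothing from a state on which the algorithm is undefined. On the good event, $\bot$ occurs on no input $I_F$.

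A *$\rho$-restriction* independently leaves each status free with probability $\rho$, and otherwise gives it a uniform value. A query of a decision tree reads the status of one block.

**Lemma 3.6.** *Fix the shapes and labels of any finite collection of blocks, and fix one further fragment. Regard the states as functions of the statuses. After a $\rho$-restriction, with probability at least $1-(\ell m+(r+1)p)2^{-d}$, every state $\sigma_{s,t}$ has a decision tree of depth at most $d$.*

*Proof.* A *term* is a conjunction that prescribes the statuses of at most $d$ blocks. Lemma A.1 says that, after a restriction with parameter $1/(8\cdot4^\ell Wd)$, the first $W$ satisfied terms of any given list can be found by a tree of depth at most $d$, except with probability $2^{-d}$. We apply it in $r+2$ stages.

First consider a slot. List one term for each pair of a block and a status that claims the slot. Add the empty term if the fixed fragment claims it. The first $W=2$ satisfied terms determine the content of the slot.

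Next consider $\sigma_{s,0}$. List the root-to-leaf paths of the trees for the at most $L$ slots of $s$. Exactly one path of each tree is satisfied, so $W=L+2$ suffices.

For $\sigma_{s,t}$ with $t\ge1$, list all paths of the tree for $\sigma_{s,t-1}$. For each $u\ne s$, also list the paths of the tree for $\sigma_{u,t-1}$ on which $u$ sends a nonempty string to $s$. The number of satisfied terms is one more than the number of senders. Hence the first $L+2$ of them determine $\sigma_{s,t}$.

The $r+2$ restrictions compose to a $\rho$-restriction, and later restrictions do not deepen earlier trees. A union bound over the slots and states completes the proof. ∎

#### 3.2.3 Bounding the Entropy of the Hidden Answer

A server $s$ is *$F$-sensitive at time $t$* if for every $j\in F$ there is a set $G$ with $j\in G\subseteq F$ and
$$\sigma_{s,t}(I_G)\ne\sigma_{s,t}(I_{G-j}).\tag{3}$$
The pair $(G,j)$ is *critical* for $s$ at time $t$ if $G$ is inclusion-minimal subject to (3).

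We say that a function $D:2^X\to\mathbb R$ *pays for* a subquery $G$ if, for every set $J$ of components of $G$,
$$D(X(G))-D(X(G'))\ \ge\ \sum_{V\in J}b(V),\qquad\text{where }G'=G\setminus\bigcup J.\tag{4}$$

The next lemma says that the identity of a server with a critical pair $(G,j)$ reveals much about each component of $G$, even when the other components are known.

**Lemma 3.7.** *Let $E$ be an event, determined by $(B,\mathbf a)$, of probability at least $\eta$, and let $s=s(B,\mathbf a)$ be a server. For $Y\subseteq X$, let $u(Y)$ be the logarithm of the number of assignments to $Y$. Define*
$$D(Y)=u(Y)-H(\mathbf a_Y\mid B,s),$$
*where entropy refers to the distribution conditioned on $E$.*

*(a) $D$ is nondecreasing and supermodular, $D(\emptyset)=0$, and $D(X)\le\beta$.*

*(b) Fix $t$ and a pair $(G,j)$ with $G\ne[\ell]$. If $(G,j)$ is critical for $s$ at time $t$ throughout $E$, then $D$ pays for $G$.*

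*Proof.* (a) Entropy is submodular, and adding a coordinate $x$ increases it by at most $u(\{x\})$. It remains to bound $D(X)$. Let $u_B$ be the logarithm of the number of backgrounds. The pair $(B,\mathbf a)$ is uniform on $E$, so $H(B,\mathbf a)\ge u_B+u(X)-\log(1/\eta)$. Subtracting $H(B,s)\le u_B+\log p$ gives $D(X)\le\beta$.

(b) Fix $J$. Since $D$ is nondecreasing, we may assume that $J\neq\emptyset$ and that $b(V)>0$ for all $V\in J$. Put $\kappa=1+\ell\log(2d)$ and $w_V=\lfloor\rho N_V\rfloor$ for $V\in J$. Since $m_V>\Lambda$,
$$w_V\ge\nu\rho\, m_V/4=2^{\kappa+b(V)}.\tag{5}$$

For each $V\in J$, we hide $\mathbf a_{X(V)}$ in a list $K_V$ of $w_V$ labels. It is placed at a uniform position $i_V$, which we call the *true entry*, and the other entries are independent uniform labels. Write $K=(K_V)_{V\in J}$, $\mathbf i=(i_V)_{V\in J}$ and $Z=(B,s,\mathbf a_{X(G')})$. We show that $K$ and $Z$ nearly determine $\mathbf i$.

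*The states have shallow trees.* Regard the list entries as additional blocks with free statuses, alongside the fixed background $B$. Call $(B,\mathbf a_{X(G')},K)$ *shallow* if all states have decision trees of depth at most $d$ in these statuses, both with the extra fragment $(\mathbf a,G')$ and with the extra fragment $(\mathbf a,G'-j)$.

Before conditioning on $E$, the variables $B$, $\mathbf a_{X(G')}$ and $K$ are independent and uniform. So we can generate $B$ and $K$ as follows.

1. Take $N_V+w_V$ blocks of each shape $V$ with uniform labels, where $w_V=0$ for $V\notin J$.
2. Apply a $\rho$-restriction, conditioned on at least $w_V$ blocks of each shape $V$ remaining free.
3. Use $w_V$ randomly chosen free blocks as $K_V$. Give the remaining free blocks uniform statuses, and let $B$ consist of all blocks outside $K$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. Hence the condition in step 2 has probability at least $2^{-\ell}$. Apply Lemma 3.6 to each of the two extra fragments. By (2) and $\Pr[E]\ge\eta$,
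$$\Pr[\text{not shallow}\mid E]\le\frac1{\ell\log m}.\tag{6}$$

*The trees locate the true entries.* Suppose that $E$ holds and the triple is shallow. Fix the two trees for $\sigma_{s,t}$, as a function of $(K,Z)$. Suppose also that we know the true entries for a proper subset $J'\subset J$, and put $Q=G'\cup\bigcup J'$.

Run the first tree with status $V$ on the true entry of each $V\in J'$, and run the second with status $V-j$ on these entries. In both runs, all other statuses are empty. The results are $\sigma_{s,t}(I_Q)$ and $\sigma_{s,t}(I_{Q-j})$. If neither run queried a true entry for $J\setminus J'$, then
$$\sigma_{s,t}(I_Q)=\sigma_{s,t}(I_G)\ne\sigma_{s,t}(I_{G-j})=\sigma_{s,t}(I_{Q-j}).$$
This contradicts the minimality of $G$. So one of the at most $2d$ queried entries is a new true entry.

Starting from $J'=\emptyset$, this leaves at most $(2d)^\ell$ possibilities for $\mathbf i$. In the non-shallow case there are at most $m^\ell$ possibilities. By (6), $H(\mathbf i\mid K,Z)\le\kappa$.

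*Comparing entropies.* Conditioned on $E$, the positions and the other list entries remain uniform and independent of $(B,\mathbf a)$. With $Y=X(G)\setminus X(G')$, we get
$$H(K,\mathbf i\mid Z)=H(\mathbf a_Y\mid Z)+\sum_{V\in J}\big(\log w_V+(w_V-1)\,u(X(V))\big).$$
On the other hand,
$$H(K,\mathbf i\mid Z)\le H(K)+\kappa\le\sum_{V\in J}w_V\,u(X(V))+\kappa.$$
Therefore $u(Y)-H(\mathbf a_Y\mid Z)\ge\sum_{V\in J}\log w_V-\kappa$. By the chain rule, the left side equals $D(X(G))-D(X(G'))$. Now (5) gives (4). ∎

#### 3.2.4 From Entropies to Shares

If $G$ is connected and $D$ pays for it, then every core vector of $D$ meets its demand. For disconnected $G$, a core vector may put all the weight on one component. We repair this by choosing the vector carefully and enlarging the components that receive too little. The enlarged views must still be computable in the previous round.

**Lemma 3.8 (Rounding).** *Let $D$ be nondecreasing and supermodular with $D(\emptyset)=0$, and let $c=c_t$ for some $t\ge1$. Let $\mathcal G$ be a family of subqueries such that, for each $G\in\mathcal G$, we have $c(G)\le\beta$ and $D$ pays for $G$. Then there is a core vector $e$ of $D$ for which $\bigcup\mathcal G$ is a union of connected subqueries $U$ satisfying*
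$$c(U)\le\beta\qquad\text{and}\qquad e(X(U))\ge b(U).$$

*Proof.* Let $\mathcal W$ be the set of components of members of $\mathcal G$. A *chain* is a sequence $V_1,\dots,V_h$ in $\mathcal W$ whose consecutive members share a coordinate. Its *cost* is $\sum_ic(V_i)$, and it *reaches* the coordinates in $X(V_h)$.

For a core vector $e$, call $V\in\mathcal W$ a *source* if $e(X(V))\ge b(V)$, and a *strict source* if the inequality is strict. Call $V$ *served* if it ends a chain of cost at most $\beta$ that starts at a source.

The union $U$ of such a chain is connected and lies in $\bigcup\mathcal G$. It has $c(U)\le\beta$ by (P1), and $e(X(U))\ge b(V_1)\ge b(U)$. So it suffices to find $e$ for which every member of $\mathcal W$ is served.

*Choosing $e$.* Let $\Theta$ be the polytope of vectors $\theta\in[0,\beta+1]^X$ such that
$$|\theta_x-\theta_{x'}|\le c(V)\qquad\text{for all }V\in\mathcal W\text{ and }x,x'\in X(V).$$
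Let $\delta^-_e(x)$ be the least cost of a chain from a source that reaches $x$. We cap this value at $\beta+1$, and use the cap if there is no such chain. Define $\delta_e^+(x)$ in the same way using strict sources. Then $\delta_e^-\le\delta_e^+$. Both vectors lie in $\Theta$, because a chain that reaches a coordinate of $V$ can be extended by $V$. Define
$$\Phi(e)=\{\theta\in\Theta:\delta^-_e\le\theta\le\delta^+_e\},\qquad \Psi(\theta)=\operatorname*{argmax}_{e\in\mathrm{core}(D)}\langle\theta,e\rangle.$$

Both sets are nonempty, closed and convex, and $\Psi$ has a closed graph. If $e'$ is close enough to $e$, then every source of $e'$ is a source of $e$, and every strict source of $e$ is a strict source of $e'$. Hence $\Phi(e')\subseteq\Phi(e)$, so $\Phi$ also has a closed graph. Kakutani's theorem, applied to $(e,\theta)\mapsto\Psi(\theta)\times\Phi(e)$, gives a pair with $e\in\Psi(\theta)$ and $\theta\in\Phi(e)$.

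Put $X_z=\{x:\theta_x\le z\}$. Every core vector $e'$ satisfies
$$\langle\theta,e'\rangle=\int_0^{\beta+1}\big(D(X)-e'(X_z)\big)\,dz\le\int_0^{\beta+1}\big(D(X)-D(X_z)\big)\,dz.$$
A greedy vector for the order of increasing $\theta$ attains equality, so $e$ does too. Since $X_z$ is a right-continuous step function of $z$,
$$e(X_z)=D(X_z)\qquad\text{for every }z\in[0,\beta].\tag{7}$$

*Every component is served.* Fix $G\in\mathcal G$. We mark its components one at a time. Let $z$ be the total cost of the marked components, so that $z\le\beta$ by (P2). We maintain that every marked component is served and has all its coordinates in $X_z$. We mark a further component $V$ in either of two cases.

1. Some $x\in X(V)$ lies in $X_z$. Then $\delta_e^-(x)\le z$, and appending $V$ to the corresponding chain serves $V$ at cost at most $z+c(V)\le\beta$. Since $\theta\in\Theta$, we have $X(V)\subseteq X_{z+c(V)}$.
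2. $V$ is a strict source. Then $V$ is served, and $\theta\le\delta_e^+\le c(V)$ on $X(V)$.

When neither case applies, let $J$ be the set of unmarked components, $Y$ the set of their coordinates, and $G'$ the union of the marked components. Then $Y\cap X_z=\emptyset$ and $X(G')\subseteq X_z$. Using (7), supermodularity and (4), in this order,
$$e(Y)\ge D(X_z\cup Y)-D(X_z)\ge D(X(G))-D(X(G'))\ge\sum_{V\in J}b(V).$$
No member of $J$ is a strict source, so $e(X(V))\le b(V)$ for each $V\in J$. All these inequalities must therefore be equalities. Thus each unmarked component is a source, and is served by the chain consisting of itself. ∎

#### 3.2.5 Proof of Theorem 3.3

Suppose that $c_r([\ell])>\beta$. By (P3), $c_t([\ell])>\beta$ for all $1\le t\le r$.

Call slot $\mathbf a(y_j)$ of $S_j$ the *planted slot* of atom $j$. Let $\mathcal E_0$ be the event that the outcome is good and that no atom $j$ with $b(\{j\})>0$ has its planted slot on the same server as another planted slot. Such an atom has $m_j>\Lambda$, and a server holds at most $L$ slots. Hence
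$$\Pr[\mathcal E_0]\ge 5/8-\ell^2L/\Lambda\ge1/2.$$
For $t\ge1$, let $\mathcal E_t$ be the event that $\mathcal E_{t-1}$ holds and that $c_t(F)\le\beta$ whenever some server is $F$-sensitive at time $t$. We claim that
$$\Pr[\mathcal E_{t-1}\setminus\mathcal E_t]\le\frac1{4r}.\tag{8}$$

Suppose not. For each outcome in $\mathcal E_{t-1}\setminus\mathcal E_t$, choose a set $F$ with $c_t(F)>\beta$ and a server $s$ that is $F$-sensitive at time $t$. For each $j\in F$, choose a critical pair $(G_j,j)$ with $G_j\subseteq F$. There are at most $2^{\ell^2}$ choices for $F$ together with the sets $G_j$. So they are constant on some event $E\subseteq\mathcal E_{t-1}$ of probability at least $\eta$. Let $D$ be the function of Lemma 3.7 for $E$ and $s$.

We first show that, on each outcome in $E$, some server is $G_j$-sensitive at time $t-1$. No state is $\bot$, so some part of $\sigma_{s,t}$ differs between $I_{G_j}$ and $I_{G_j-j}$. This part is either the previous state of $s$ or the possibly empty string received from one server. Write $\phi(Q)$ for its value on $I_Q$. In either case, $\phi(Q)$ is a function of $\sigma_{u,t-1}(I_Q)$ for a single server $u$.

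For $i\in G_j-j$, minimality gives $\phi(G_j-i)=\phi(G_j-i-j)$. Since $\phi(G_j)\ne\phi(G_j-j)$, removing $i$ changes $\phi$ at $G_j$ or at $G_j-j$. Hence $u$ is $G_j$-sensitive at time $t-1$.

*Case $t=1$.* A server that is $G_j$-sensitive at time $0$ holds all the planted slots of $G_j$. By $\mathcal E_0$, we have $G_j=\{j\}$ whenever $b(\{j\})>0$. Lemma 3.7 then shows that every core vector $e$ of $D$ satisfies $e(X(\{j\}))\ge b(\{j\})$ for all $j\in F$.

*Case $t\ge2$.* By $\mathcal E_{t-1}$, we have $c_{t-1}(G_j)\le\beta$, and in particular $G_j\ne[\ell]$. By Lemma 3.7, $D$ pays for every $G_j$. Apply Lemma 3.8 with $c=c_{t-1}$ to the family $\{G_j:j\in F\}$, whose union is $F$.

In both cases we obtain a vector $e\ge0$ of total weight $D(X)\le\beta$ such that $F$ is a union of views $U\in\mathcal V_{t-1}$ with $e(X(U))\ge b(U)$. Move the weight of each $y_j$ to a variable of $S_j$. No view loses weight, so $c_t(F)\le\beta$. This contradiction proves (8).

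It follows that $\Pr[\mathcal E_r]\ge1/4$. On an outcome in $\mathcal E_r$, some server says "yes" on $I_{[\ell]}$, and it does not say "yes" on any $I_{[\ell]-j}$. That server is $[\ell]$-sensitive at time $r$. Thus $c_r([\ell])\le\beta$, contrary to our assumption. ∎

### 3.3 Application of the Lower Bound

In the range of Corollary 3.4(a), the round complexity is exactly $r_\varepsilon(q)$. We now evaluate this quantity. Following [4], put $k_\varepsilon=2\lfloor1/(1-\varepsilon)\rfloor$ and $m_\varepsilon=\lfloor2/(1-\varepsilon)\rfloor$.

**Proposition 3.9.**

*(a) $r_0(q)=1+\lceil\log_2R(q)\rceil$ for every $q$.*

*(b) For $k\ge2$, $\tau_r(L_k)=\lceil k^{1/r}/2\rceil$, and so $r_\varepsilon(L_k)=\lceil\log_{k_\varepsilon}k\rceil$.*

*(c) For $k\ge3$, $r_\varepsilon(C_k)$ is the least $r\ge1$ with $k\le m_\varepsilon k_\varepsilon^{r-1}$.*

*Proof.* (a) A family of views has $\tau^*=1$ exactly when the views share a variable. We show that $\tau_t(V)=1$ if and only if $R(V)\le2^{t-1}$. This is immediate for $t=1$, so let $t\ge2$. If views of radius at most $2^{t-2}$ share a variable $z$, then walking from $z$ through their centers reaches each of their atoms within $2^{t-1}$ steps. Conversely, a query of radius at most $2^{t-1}$ is a union of walks from one variable, each of which has radius at most $2^{t-2}$ about its midpoint.

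(b) The views are intervals, and an interval hypergraph has an integral optimal vertex cover. So views with $\tau^*\le\tau$ are all met by $\lfloor\tau\rfloor$ variables. One round therefore multiplies the length of the longest view by at most $2\lfloor\tau\rfloor$. Placing views end to end attains this factor.

(c) Consider the first round $t$ in which the whole cycle is a view. Its inputs are arcs, which by (b) have length at most $k_\varepsilon^{t-1}$. Discard redundant arcs. Among three arcs that share a variable, one is contained in the union of the other two, so each variable now lies in at most two arcs. If $h$ arcs remain, then $\tau^*\ge h/2$, and hence $h\le m_\varepsilon$.

Conversely, cut the cycle into between $2$ and $m_\varepsilon$ arcs of length at most $k_\varepsilon^{r-1}$, and give each cut point weight $1/2$. ∎

**Example 3.10.** Part (c) gives $r_0(C_5)=3$ and $\tau_2(C_5)=3/2$. So $C_5$ needs exactly three rounds at linear load whenever $\log m\le m/p\le m^\alpha$ for a fixed $\alpha<1/7$. For $L_k$ with $k\ge3$, exactly $\lceil\log_2k\rceil$ rounds are needed for any fixed $\alpha<1/(2\lceil\log_2k\rceil-1)$.

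The proof of Theorem 3.3 uses only that a server starts with at most $L$ slots and hears from at most $L$ servers per round. It allows messages of any length. An argument with this feature must stop near $L^{r+1}=\ell m$, since a tree of fan-in $L$ can then collect the entire input.

## 4 Multiple Communication Steps with Large Load

A value takes $\log n$ bits to describe, but a destination takes only $\log p$. When the data is large enough, every server can therefore afford to learn a destination for every value. We use this to replace the base $2$ in Proposition 3.9(a) by $3$.

**Theorem 4.1.** *Let $n\ge m$ and $2\le p\le m^{1/3}$. On matching databases with at most $m$ tuples per relation, $q$ can be computed in $1+\lceil\log_3R(q)\rceil$ rounds with load $O(M/p+m\log p)$ and error $e^{-\Omega(m^{1/3})}$. In particular, the load is $O(M/p)$ if $p\log p=O(\log n)$.*

*Proof.* Use shared independent random functions $h:[n]\to[p]$ and $f:[n]\to[mp]$. A value in the database is *colliding* if another value in the database has the same image under $f$.

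The expected number of colliding values is $O(m/p)$, and changing one value of $f$ changes their number by at most $2$. By the bounded differences inequality, there are $O(m/p)$ colliding values, except with probability $e^{-\Omega(m/p^2)}$. We assume this bound below.

An *instance* of a walk $P=(x_0,j_1,\dots,j_g,x_g)$ consists of values $v_0,\dots,v_g$ and tuples $t_i\in S_{j_i}$ with $t_i[x_{i-1}]=v_{i-1}$ and $t_i[x_i]=v_i$. In a matching database, any one $v_i$ determines the instance. So a walk of positive length has at most $m$ instances.

**The invariant.** After round $t$, the following hold for each of the constantly many walks $P$ of length $g=3^{t-1}$.

1. For every instance of $P$, server $h(v_0)$ holds all its tuples.
2. All servers know a set $\Gamma_P\subseteq[mp]\times[p]$ that contains $(f(v_g),h(v_0))$ for every instance of $P$. We call these pairs *true*. The other pairs of $\Gamma_P$ have only $O(m/p)$ distinct first coordinates.

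In round 1, an instance is a single tuple. Its holder sends it to $h(v_0)$ and broadcasts its true pair.

**Round $t+1$.** Write a walk of length $3g$ as $P=P_1P_2P_3$, with three parts of length $g$. Consider an instance of $P_2P_3$, with values $v_g,\dots,v_{3g}$. Server $h(v_{2g})$ holds it, by the invariant for $P_3$ and for the reverse of $P_2$. For every $c$ with $(f(v_g),c)\in\Gamma_{P_1}$, this server sends the instance to server $c$ and broadcasts the pair $(f(v_{3g}),c)$. Let $\Gamma_P$ be the set of broadcast pairs.

If the instance extends to an instance of $P$, then $c=h(v_0)$ is among its destinations. That server already holds the tuples for $P_1$. This proves item 1, and shows that $\Gamma_P$ contains all true pairs.

Call the instance *exceptional* if $v_g$ is colliding, or if $f(v_g)$ is the first coordinate of a pair in $\Gamma_{P_1}$ that is not true. Distinct instances have distinct values $v_g$, and $f$ is injective on the noncolliding values. So there are $O(m/p)$ exceptional instances.

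For any other instance, a pair $(f(v_g),c)\in\Gamma_{P_1}$ must come from the unique instance of $P_1$ that ends in $v_g$. Such an instance is therefore sent only if it extends to $P$. It is then sent only to $h(v_0)$, and it contributes a true pair. This proves item 2.

**The load.** For each walk $P$, server $c$ receives tuples only from instances of $P$ with $h(v_0)=c$ and from exceptional instances. By a Chernoff bound, the first kind number at most $2m/p$ at every server, except with probability $pe^{-\Omega(m/p)}$. So the tuples contribute $O(M/p)$ bits.

For each walk, the number of broadcast pairs is $N\le m+p\cdot O(m/p)=O(m)$. A server with $N_u$ pairs sends $N_u$ and the index of its set among the $N_u$-element subsets of $[mp]\times[p]$. We have
$$\prod_u\binom{mp^2}{N_u}\le\binom{mp^3}{N}\le p^{3N}(1+p^{-3})^{mp^3}\le p^{3N}e^m.$$
So each server receives $O(m\log p+p\log(mp))=O(m\log p)$ broadcast bits.

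**The output.** Let $r=1+\lceil\log_3R(q)\rceil$, and let $z$ be a variable attaining $R(q)$. A walk can be lengthened by repeating its last atom and variable. Hence every atom lies on a walk from $z$ of length exactly $3^{r-1}$. After round $r$, all tuples of an answer $\mathbf a$ are thus at server $h(\mathbf a(z))$. Servers hold only actual input tuples, so local evaluation returns exactly $q(I)$. ∎

**Discussion.** For every $\varepsilon<1/2$, tuple-based algorithms need $\lceil\log_2k\rceil$ rounds to compute $L_k$ with load $O(M/p^{1-\varepsilon})$ [4, Section 5.3]. That bound applies once $p$ exceeds a constant, however large the relations are. When $p\log p=O(\log m)$, Theorem 4.1 beats it by a factor that tends to $\log_23$ as $k$ grows.

Already $L_5$, $L_6$ and $C_5$ take only two rounds in this range. The broadcast of the last round can be omitted, so for these queries the second round sends only tuples. The one feature of the algorithm that the tuple-based model forbids is that a tuple is routed using information about a relation that it does not involve.

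## 5 Related Work

**Parallel joins.** The closest work is that of Beame, Koutris and Suciu [4], from which we take the model and the plans. Later work studies worst-case inputs and an unspecified constant number of rounds; see Koutris, Beame and Suciu [12] and, for the current state of that question, Frisk, Fan and Koutris [8]. The multi-round lower bounds in that line count the answers that a server can form from the data it receives. They do not distinguish one constant number of rounds from the next. To our knowledge, the exact round complexity of general queries under arbitrary messages had not been determined in any range of loads.

**Lower bounds for general MPC algorithms.** Roughgarden, Vassilvitskii and Wang [18] prove bounds of $\Omega(\log_LN)$ rounds, on inputs of size $N$, for functions of polynomially large degree. Charikar, Ma and Tan [5] extend the method to promise problems and adaptive algorithms. It is also shown in [18] that an asymptotically larger bound for a problem in $\mathsf P$, against polynomially many servers, would separate $\mathsf{NC}^1$ from $\mathsf P$. Our bounds stay below this barrier. They concern problems in which each answer has a constant-size witness.

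**Circuits and PRAMs.** Cook, Dwork and Reischuk [6] showed that the absence of a write can speed up a parallel computation. Our use of random restrictions follows Håstad [10] and Beame and Håstad [3].

Planting a small subgraph and studying sensitivity to its edges is due to Rossman [16]. Condition (4) is an entropy analogue of the conditional density constraints in his pathset framework; see [17]. For products of $k$ sub-permutation matrices of order $m$, with $k$ slowly growing, [17] gives size $m^{\Omega(k^{1/r})}$ for monotone circuits of depth $r+1$ and $m^{\Omega(k^{1/(2r)})}$ for non-monotone ones. In the MPC model, Lemma 3.8 lets us find the exact exponent for every connected query. We claim no circuit bound, because Section 3.2.5 uses the fact that a server receives each of its messages separately.

Hiding a sample in a list of independent samples, as in Lemma 3.7, is the standard argument behind contrastive bounds on mutual information [14].

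**Short descriptions in join algorithms.** Bloom joins [13] and track join [15] exchange compact information about keys or locations in order to reduce traffic. Section 4 uses information of this kind to reduce the number of rounds. Other tradeoffs between rounds and communication for general queries appear in the GYM algorithm [9].

## 6 Conclusion

For connected queries on matching databases with equal cardinalities, and for loads from polylogarithmic up to a small power of the input size, no MPC algorithm uses fewer rounds than the best HyperCube plan. When $p\log p=O(\log m)$, some algorithms do. The round complexity of a query is therefore not determined by its space exponent alone: at linear load, $C_5$ needs three rounds in the first range and only two in the second.

Several questions remain. We do not know where the transition between the two ranges occurs, or whether the base $3$ can be increased when the data is very large. It is also open whether Theorem 3.3 survives arbitrary preprocessing of each relation, as in the input-server model.

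## Appendix A: A Switching Lemma for Incoming Messages

We need a variant of Håstad's lemma [10] that finds several satisfied terms and allows non-Boolean variables. The proof adapts Razborov's encoding argument, as presented in [2].

Consider finitely many variables, each with its own alphabet of size at most $A$. In Lemma 3.6 we have $A=2^\ell$. A *term* prescribes the values of at most $d$ distinct variables. A $\lambda$-restriction independently leaves each variable free with probability $\lambda$, and otherwise sets it uniformly.

**Lemma A.1.** *Fix a finite list of terms and an integer $W\ge1$. Let $\phi$ return the indices of the first $W$ satisfied terms, or of all satisfied terms if there are fewer. Let $\lambda=1/(8A^2Wd)$. After a $\lambda$-restriction, $\phi$ has a decision tree of depth at most $d$, except with probability at most $2^{-d}$.*

*Proof.* Given a restriction $\omega$, build a tree as follows. Look at the first $W$ terms not falsified by the current partial assignment, or at all such terms if there are fewer. If they are all satisfied, output them. Otherwise, take the first one that is not yet satisfied, query all its free variables, and repeat. This tree computes the restricted function.

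Call $\omega$ *bad* if the tree has a path with at least $d$ queries. Fix one such path and cut it after $d$ queries. Let $T_1,\dots,T_h$ be the terms that it processes. Let $Q_i$ be the set of variables queried for $T_i$, let $\pi_i$ be the answers, and let $\xi_i$ be the assignment to $Q_i$ that agrees with $T_i$.

Encode $\omega$ by the restriction $\omega^*=\omega\xi_1\cdots\xi_h$, together with four items for each query:

- the rank of its term $T_i$ among the terms not falsified by $\omega\pi_1\cdots\pi_{i-1}$;
- the position of the variable in $T_i$;
- the answer to the query;
- a bit indicating whether it is the last query in $Q_i$.

These items take at most $(2WdA)^d$ values in all.

The encoding is injective. Suppose that we know $\omega\pi_1\cdots\pi_{i-1}\xi_i\cdots\xi_h$, as we do for $i=1$. Every term before $T_i$ was already satisfied or falsified by $\omega\pi_1\cdots\pi_{i-1}$, and remains so. The term $T_i$ is not falsified, because $\xi_i$ agrees with it and the later assignments set none of its variables. So the recorded rank identifies $T_i$. The other items give $Q_i$ and $\pi_i$, and we replace $\xi_i$ by $\pi_i$ and continue. At the end we know every $Q_i$, and freeing these variables recovers $\omega$.

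Since $\omega^*$ sets exactly $d$ more variables than $\omega$, we have $\Pr[\omega]\le(\lambda A/(1-\lambda))^d\Pr[\omega^*]$. Summing over the encodings gives
$$\Pr[\omega\text{ is bad}]\le\left(\frac{2\lambda A^2Wd}{1-\lambda}\right)^d\le2^{-d}.\qquad∎$$
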